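# Cube-root lower bounds on the error in linear and convex quadratic programs with a random optimal vertex

Claude

*Autonomous unpublished manuscript*

Mangasarian and Shiau bounded the error of a feasible point of a monotone linear complementarity problem by a constant times the gap plus its square root. We ask how good such a bound can be for the problems of order $n$ that arise from convex quadratic programs. Fix any positive semidefinite Hessian and any constraint matrix in general position with proportional dimensions. Choose the optimal basis uniformly at random, and the nonzero primal and dual values independently and uniformly in $(0,1)$. Measure the error in the Euclidean norm of the variables and slacks. For large $n$, with probability $1-\varepsilon$, for every $g\le n$ some feasible point with gap at most $g$ has error at least a constant times $\min\{n^{3/2}g,\ n^{1/6}g^{1/3}\}$. The constant does not depend on the two matrices. Hence the condition constant has order at least $n^{1/2}$ with the square root and $n^{3/2}$ without it. Gaussian linear programs attain all these orders. We also obtain a lower bound for the natural residual.

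*Key words:* Linear complementarity problems, error bounds, lower bounds, quadratic programming, probabilistic analysis.

## 1. Introduction

Let $M$ be a positive semidefinite $n\times n$ matrix and let $q\in R^n$. The monotone linear complementarity problem asks for an $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad \operatorname{gap}(x):=x^T(Mx+q)=0. \tag{1.1}$$

Let $S$ be the set defined by the two inequalities. Mangasarian and Shiau [14, Corollary 2.8] proved that the $\infty$-norm distance from any $x\in S$ to the solution set is at most

$$\tau(M,q)\,\big[\operatorname{gap}(x)+\operatorname{gap}(x)^{1/2}\big]. \tag{1.2}$$

They showed by a degenerate example that the root is needed, applied (1.2) to dual pairs of quadratic programs, and noted that the root can be dropped for linear programs. These statements allow the constant to grow with $n$ in any way. Our question is whether some family of linear or quadratic programs, with matrices chosen as favourably as possible, satisfies such a bound with a moderate constant when the optimal vertex is a typical one.

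In the Euclidean norm, no family with proportional dimensions and constraint matrices in general position does. We fix the matrices, plant a random nondegenerate optimal vertex with uniformly distributed values, and measure the error in $(x,Mx+q)$. Theorem 2.7, the main result, shows that with probability close to one the largest error at gap $g\le n$ is at least of order

$$\min\{n^{3/2}g,\ n^{1/6}g^{1/3}\}. \tag{1.3}$$

Equivalently, once the average gap $g/n$ exceeds about $n^{-3}$, the root mean square error can be as large as its *cube* root.

Corollary 2.8 turns this into lower bounds on condition constants. In the $\beta$-norm with $\beta\ge2$, the residual in (1.2) needs a constant of order at least $n^{1/\beta}$. In the $\infty$-norm used in [14], every exponent above $1/2$ needs a constant that grows as a power of $n$, even for linear programs. Theorem 2.10 gives a lower bound for the natural residual. Theorem 2.11 shows that Gaussian linear programs attain (1.3), so in this model they are as well conditioned as any, up to constant factors. Matching upper bounds are proved only for the gap and the Euclidean norm.

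The exponent $1/3$ comes from a count. The $k$ cheapest zero components of the dual solution each cost about $k/n$ per unit, and releasing them gives $k$ degrees of freedom. We show that one can move until a number of bounds comparable to $k$ have become tight, in a weighted sense. This takes a root mean square displacement of order $k/n$, while the average gap is only of order $(k/n)^3$.

Mangasarian [12] removed the root from (1.2) whenever a nondegenerate solution exists, as it does here. The natural residual is a local error bound by Robinson's theorem [15] but is not a global one [14, Example 2.10]. Mangasarian and Ren [13] compare these and other residuals. Planting a solution goes back to Todd [16]. Xiong [19] obtains polynomial bounds for a first-order method on planted programs with sub-Gaussian matrices, and Anagnostides and Sandholm [2] prove a polynomial smoothed bound on the linear error constant of matrix games. These are upper bounds for random matrices. The lower bounds we know of come from specially built instances, whereas Theorem 2.7 holds for every matrix in general position.

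Aldous and Percus [1] found a cubic relation between excess cost and distance for random matching and travelling salesman problems, by simulation and mean-field analysis, with distance measured by the fraction of changed edges. Our proof combines an inequality of Wagner and Welzl [18] with the device of freezing tight constraints, familiar from discrepancy theory [11].

We use the following notation. The positive part of a vector $v$ is $v_+$, its restriction to an index set $J$ is $v_J$, and the minimum of two vectors is taken componentwise. The $j$th unit vector is $e_j$. For a matrix $G$, the columns indexed by $J$ form $G_J$, the pseudoinverse is $G^\dagger$, and the Frobenius norm is $\|G\|_F$. A Gaussian vector or matrix has independent standard normal entries. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the number $\alpha$ below. The constants $c_\varepsilon$ and $C_\varepsilon$ may also depend on $\varepsilon\in(0,1)$.

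## 2. Principal results

Fix $\alpha\in(0,1/2]$ and let $n=l+m$ with $l,m\ge\alpha n$. Let $Q\in R^{l\times l}$ be symmetric positive semidefinite and let $A\in R^{m\times l}$. The optimality conditions for minimizing $\frac12z^TQz+z^Tq^1$ subject to $Az+q^2\ge0$, $z\ge0$ form the problem (1.1) with

$$M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=(q^1,q^2),\qquad x=(z,u). \tag{2.1}$$

Rearrange the components of $(x,Mx+q)$ into a primal and a dual vector in $R^n$:

$$p(x):=(z,\ Az+q^2),\qquad d(x):=(Qz-A^Tu+q^1,\ u).$$

Then $x\in S$ if and only if both vectors are nonnegative, and $\operatorname{gap}(x)=p(x)^Td(x)$. We say that $A$ is in *general position* if every $m$ columns of $[A,\,-I]$ are linearly independent.

The *planted problem* for $M$ is defined as follows. Let $B$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$, with complement $N$. Let $\xi_1,\dots,\xi_n$ be uniform on $(0,1)$, independent of each other and of $B$. Put

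$$\bar p_B=\xi_B,\qquad \bar p_N=0,\qquad \bar d_B=0,\qquad \bar d_N=\xi_N.$$

There is exactly one pair $(\bar x,q)$ with $p(\bar x)=\bar p$ and $d(\bar x)=\bar d$, and this $\bar x$ solves (1.1). Define

$$\operatorname{err}_\beta(x):=\|(x-\bar x,\ M(x-\bar x))\|_\beta=\|(p(x)-\bar p,\ d(x)-\bar d)\|_\beta,$$

$$E(g):=\sup\{\operatorname{err}_2(x)\mid x\in S,\ \operatorname{gap}(x)\le g\}.$$

Expanding $(p(x)-\bar p)^T(d(x)-\bar d)$ gives the identity that underlies [14]:

$$\operatorname{gap}(x)=\bar d^Tp(x)+\bar p^Td(x)+(x-\bar x)^TM(x-\bar x). \tag{2.2}$$

Three lemmas prepare the main construction.

**Lemma 2.1.** *The function $E$ is nondecreasing, and $E(\lambda g)\ge\lambda E(g)$ for $0<\lambda\le1$. If $A$ is in general position, then $\bar x$ is the only solution of the planted problem.*

**Proof.** The first statement holds because $S$ and the gap are convex and the gap vanishes at $\bar x$.

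For a solution $x$, the three terms on the right of (2.2) are nonnegative and therefore zero. So $p(x)_N=0$ and $d(x)_B=0$. The vector $p(x)-\bar p$ lies in the kernel of $[A,\,-I]$ and is supported on $B$, so it is zero and $z=\bar z$. Then $d(x)-\bar d=-[A,\,-I]^T(u-\bar u)$ vanishes on $B$, which gives $u=\bar u$. □

**Lemma 2.2** (Wagner and Welzl [18]; random homogeneous inequalities). *Let $k$ be a positive multiple of $4$. Let $X_1,\dots,X_h$ be independent and identically distributed in $R^{3k/4}$, where $h\le5k/4$. With probability at least $1-e^{-k/40}$ there is a $y\ne0$ with $X_t^Ty\ge0$ for all $t$.*

**Proof.** Put $D=3k/4$. No such $y$ exists exactly when $0$ is interior to the convex hull of the $X_t$, which requires $h>D$. The theorem of [18], restated in [10, Theorem 6], says that for an absolutely continuous distribution on $R^D$,

$$\Pr\{0\in\operatorname{conv}(X_1,\dots,X_h)\}\le 2^{-(h-1)}\sum_{i\ge D}\binom{h-1}{i}.$$

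The configurations with $0$ in the interior of their hull form an open set. Add independent Gaussian noise to the $X_t$ and let its variance tend to zero. By Fatou's lemma, this open set obeys the same bound for every distribution.

The right side is at most the probability of $3k/4$ or more heads in $5k/4$ fair tosses. By Hoeffding's inequality this is at most $e^{-k/40}$. □

The next lemma limits the number of random bounds that a short vector can reach.

**Lemma 2.3.** *Let $V$ be a $k$-dimensional subspace of a Euclidean space. Let $(a_t,\omega_t)$ be finitely many independent bounded random pairs, each consisting of a vector $a_t$ and a number $\omega_t\ge1$. Suppose that $\sum_t\mathbb E\,\omega_t^4(a_t^Tv)^2\le\lambda\|v\|_2^2$ for all $v\in V$. Put*

$$Z:=\max_{v\in V,\ \|v\|_2\le r}\ \sum_{t:\ |a_t^Tv|\ge1}\omega_t .$$

*Then $\mathbb EZ$ and $\operatorname{Var}Z$ are both at most $\lambda r^2+4(\lambda r^2k)^{1/2}$.*

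**Proof.** Let $\phi(s)=\min\{s^2,1\}$ and $Z'=\sup_v\sum_t\omega_t^2\phi(a_t^Tv)$. Here and below $v$ ranges over the same ball. Clearly $Z\le Z'$.

Let $Z_t$ be the maximum defining $Z$ with the index $t$ omitted, and let $v^*$ attain $Z$. Then $0\le Z-Z_t\le\omega_t$, and $Z=Z_t$ unless $|a_t^Tv^*|\ge1$. The Efron–Stein inequality [3, Chapter 3] gives

$$\operatorname{Var}Z\le\sum_t\mathbb E(Z-Z_t)^2\le\mathbb EZ'.$$

Let $\sigma_t$ be independent random signs and let $\Pi$ be the orthogonal projection onto $V$. The function $\phi$ is 2-Lipschitz and $\phi(0)=0$. Symmetrization and the contraction principle [3, Chapter 11] give

$$\mathbb EZ'\le\lambda r^2+2\,\mathbb E\sup_v\sum_t\sigma_t\omega_t^2\phi(a_t^Tv)\le\lambda r^2+4r\,\mathbb E\Big\|\sum_t\sigma_t\omega_t^2\,\Pi a_t\Big\|_2 .$$

The second moment of the last norm is $\sum_t\mathbb E\,\omega_t^4\|\Pi a_t\|_2^2$. Summing the hypothesis over an orthonormal basis of $V$ bounds this by $\lambda k$. □

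**Proposition 2.4.** *There is a $\delta>0$, depending only on $\alpha$, with the following property. Let $M$ be any matrix of the form (2.1), and let $k\le\alpha n/13$ be a positive multiple of $4$. With probability at least $1-C/k$, the planted problem has a point $x\in S$ with*

$$\operatorname{gap}(x)\le\frac{2k^3}{\alpha n^2},\qquad \operatorname{err}_2(x)\ge\frac{\delta k}{\sqrt n}.$$

**Proof.** Put $\eta=k/n$, $K=5k/4$ and $r=\delta k/\sqrt n$, so that $r^2=\delta^2k\eta$. The number $\delta\le1$ is chosen in Step 4.

*Step 1: reduction.* Let $H$ consist of the $k$ indices $j\in B$ with the smallest $\xi_j$, and put $F=N\cup H$. The subspace $\{(-A^Tu,u)\mid u\in R^m\}$ has dimension $m$, and $m-k$ indices lie outside $F$. So it contains a $k$-dimensional subspace $V$ of vectors supported on $F$. Choose $V$ as a function of $F$ alone. We shall show that with probability at least $1-C/k$ some $v\in V$ satisfies

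$$|v_j|\le\xi_j\ \ (j\in N),\qquad 0\le v_j\le\eta\ \ (j\in H),\qquad \|v\|_2\ge r. \tag{2.3}$$

This is enough. Write $v=(-A^Tu,u)$ and put $x=\bar x+(0,u)$. Then $p(x)=\bar p$ and $d(x)=\bar d+v\ge0$. Hence $x\in S$, $\operatorname{err}_2(x)=\|v\|_2$, and

$$\operatorname{gap}(x)=\sum_{j\in H}\xi_jv_j\le k\eta\max_{j\in H}\xi_j .$$

The last maximum is the $k$th smallest of $m$ uniform variables. Its mean is $k/(m+1)$ and its variance is at most $k/(m+1)^2$. So it is at most $2\eta/\alpha$ except with probability $1/k$.

*Step 2: independent sampling.* Condition on $F$, which fixes $V$. Then $H$ is a uniformly random $k$-element subset of $F$. Given $H$, the $\xi_j$ with $j\in N=F\setminus H$ are independent and uniform. The existence of a solution of (2.3) depends only on these data, so we may generate them as follows.

Take independent uniform variables $s_j\in(0,1)$ for $j\in F$. Independently, take independent uniform draws $i_1,i_2,\dots$ from $F$. Let $H$ consist of the first $k$ distinct draws, and put $\xi_j=s_j$ for $j\in F\setminus H$.

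Given the earlier draws, each of the first $K$ draws is a repetition with probability at most $K/(\alpha n)<1/10$. The number of repetitions is therefore dominated by a binomial variable with mean $k/8$. By Chebyshev's inequality, except with probability $8/k$,

$$H\subset\{i_1,\dots,i_K\}. \tag{2.4}$$

*Step 3: a light set of tight bounds leaves a free direction.* Fix an absolute constant $L\ge1$ with $\int_0^\infty\exp(-L(1+t)^{1/8})\,dt\le1/200$, and put

$$\omega_j=L(1+s_j/\eta)^{1/8}.$$

Call $J\subset F$ *light* if $\sum_{j\in J}\omega_j\le k/200$. Call $T\subset\{1,\dots,K\}$ *light* if $|T|\le k/1000$.

Since $\mathbb Ee^{-\omega_j}\le\eta/200$, the expected number of light sets $J$ is at most

$$e^{k/200}\,\mathbb E\prod_{j\in F}(1+e^{-\omega_j})\le e^{k/200}(1+\eta/200)^n\le e^{k/100}.$$

The number of light sets $T$ is at most $(1250e)^{k/1000}\le e^{k/100}$.

Condition on $s$, fix light sets $J$ and $T$, and condition also on the draws $i_t$ with $t\in T$. The equations $y_J=0$ and $y_{i_t}=0$ for $t\in T$ number fewer than $k/4$. So they hold on a subspace of $V$ of dimension $3k/4$. On that subspace, the functionals $y\mapsto y_{i_t}$ with $t\notin T$ are independent and identically distributed. By Lemma 2.2, except with probability $e^{-k/40}$, there is a $y$ with

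$$0\ne y\in V,\qquad y_J=0,\qquad y_{i_t}=0\ \ (t\in T),\qquad y_{i_t}\ge0\ \ (t\le K). \tag{2.5}$$

Sum over the light pairs and average over $s$. Except with probability $e^{k/50-k/40}=e^{-k/200}$, the system (2.5) is solvable for every light pair $(J,T)$.

*Step 4: short vectors reach only light sets of bounds.* For $v\in V$ put

$$J(v)=\{j\in F:|v_j|\ge s_j\},\qquad T(v)=\{t\le K:|v_{i_t}|\ge\eta\}.$$

We claim that, for a suitable $\delta$ and except with probability $C/k$, both sets are light for all $v\in V$ with $\|v\|_2\le r$. Three estimates are needed.

(a) The number of indices with $s_j\le\delta\eta$ has mean and variance at most $\delta k$. Each such index has $\omega_j\le2L$.

(b) For the other indices, apply Lemma 2.3 with the weights $\omega_j$, taking $a_j=e_j/s_j$ if $s_j>\delta\eta$ and $a_j=0$ otherwise. Its hypothesis holds with

$$\lambda=\frac{L^4}{\eta}\int_\delta^\infty\frac{(1+t)^{1/2}}{t^2}\,dt\le\frac{5L^4}{\delta\eta}.$$

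Thus $\lambda r^2\le5L^4\delta k$.

(c) For $T(v)$, apply Lemma 2.3 with unit weights and $a_t=e_{i_t}/\eta$. Its hypothesis holds with $\lambda=K/(|F|\eta^2)$. Thus $\lambda r^2\le5\delta^2k/(4\alpha)$.

Choose $\delta$ so small that $2L\delta\le1/800$, and that the bound of Lemma 2.3 is at most $k/800$ in (b) and at most $k/2000$ in (c). Apply Chebyshev's inequality three times. Except with probability $C/k$, the indices in (a) and those in (b) each contribute weight at most $k/400$ to $J(v)$, and $|T(v)|\le k/1000$, uniformly over the ball. This proves the claim.

*Step 5: the point.* Suppose that (2.4) and the conclusions of Steps 3 and 4 hold. The set

$$P=\{v\in V: |v_j|\le s_j\ (j\in F),\ \ 0\le v_{i_t}\le\eta\ (t\le K)\}$$

is a polytope containing $0$. Choose $v\in P$ to maximize $|J(v)|+|T(v)|$.

If $\|v\|_2\le r$, then $J(v)$ and $T(v)$ are light, so (2.5) has a solution $y$ for this pair. Move from $v$ in the direction $y$ as far as $P$ allows. The bounds indexed by $J(v)$ and $T(v)$ stay tight, and the inequalities $v_{i_t}\ge0$ cannot stop the motion. As $P$ is bounded, the motion stops when a new index enters $J$ or $T$. This contradicts the choice of $v$.

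Hence $\|v\|_2>r$, and by (2.4) the vector $v$ satisfies (2.3). □

Two further lemmas serve the natural residual and the matching upper bound. The first is a form of the Brøndsted–Rockafellar principle [4].

**Lemma 2.5.** *Let $M$ be positive semidefinite, let $x\in S$ have $\operatorname{gap}(x)\le g$, and let $\lambda>0$. There is a $y\in R^n$ with*

$$\|(y-x,\ M(y-x))\|_2^2\le g/\lambda,\qquad \|\min\{y,\ My+q\}\|_2^2\le\lambda g.$$

**Proof.** For every $a\in R^n$,

$$(a+\lambda Ma)^T(Ma+\lambda a)\ge\lambda\|(a,Ma)\|_2^2. \tag{2.6}$$

So $(M+\lambda I)(I+\lambda M)^{-1}$ is positive definite, and every complementarity problem with this matrix is solvable [6]. With $w=Mx+q$, there is therefore an $a$ for which

$$x'=x+a+\lambda Ma,\qquad w'=w+Ma+\lambda a$$

are nonnegative and orthogonal. The left side of (2.6) equals $(x'-x)^T(w'-w)$, which is at most $x^Tw\le g$. This gives the first inequality for $y=x+a$.

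Since $y=x'-\lambda Ma$, $My+q=w'-\lambda a$ and $\min\{x',w'\}=0$, we also have $\|\min\{y,My+q\}\|_2\le\lambda\|(a,Ma)\|_2$. □

**Lemma 2.6.** *Let $G$ be a Gaussian $m\times n$ matrix. Fix a set $B$ of $m$ column indices, list its complement $N$ as $j_1,\dots,j_l$, and put $\psi(v)=\sum_i i\,|v_{j_i}|$.*

*(i) Fix $B_1\subset B$ of size $k$, where $11\le k\le m/2$. With probability at least $1-7e^{-k/800}$, every $v\in\ker G$ satisfies*

$$\|v\|_2\le C\sqrt{n/k}\,\big(\|(-v_{B_1})_+\|_2+k^{-3/2}\psi(v)\big).$$

*(ii) With probability at least $1-\varepsilon$, every $v\in\ker G$ satisfies $\|v\|_2\le C_\varepsilon\sqrt n\,\psi(v)$.*

**Proof.** (i) For $y$ indexed by $B_1\cup N$ put

$$\nu(y)=50\max\{\|(-y_{B_1})_+\|_2,\ k^{-3/2}\psi(y)\},\qquad Y=\{y:\|y\|_2\le1,\ \nu(y)\le1\}.$$

For a Gaussian vector $h$ and $y\in Y$,

$$h^Ty\le\Big(\|(h_{B_1})_+\|_2^2+\sum_i(|h_{j_i}|-4i/k)_+^2\Big)^{1/2}+\frac{\|h_{B_1}\|_2}{50}+\frac{4\sqrt k}{50}.$$

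The first term under the root has mean $k/2$. By comparison with an integral, the sum has mean at most $k\,\mathbb E|h_{j_1}|^3/12<0.14k$. Hence

$$w(Y):=\mathbb E\max_{y\in Y}h^Ty\le0.9\sqrt k.$$

Put $B_2=B\setminus B_1$ and $\Gamma=G_{B_1\cup N}$, and condition on $G_{B_2}$. Let $U$ have $k$ orthonormal rows with $UG_{B_2}=0$. Then $U\Gamma$ is Gaussian. Gordon's inequality [7] says that the minimum of $\|U\Gamma y\|_2$ over the unit vectors of $Y$ has mean at least $\sqrt{k-1}-w(Y)$, which is at least $0.05\sqrt k$. By Gaussian concentration, the minimum is positive except with probability $e^{-k/800}$.

Suppose it is positive. For $v\in\ker G$, the vector $y=v_{B_1\cup N}$ satisfies $U\Gamma y=0$. So $\|y\|_2\le\nu(y)$, and hence $y\in\nu(y)Y$.

We also have $v_{B_2}=-D\Gamma y$ with $D=G_{B_2}^\dagger$. By [9, Proposition 10.4], except with probability $5\cdot2^{-k}$,

$$\|D\|_F\le7\sqrt{n/k},\qquad \|D\|_2\le6\sqrt n/k.$$

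Chevet's inequality ([5]; see [17, Section 8.7]) gives

$$\mathbb E\max_{y\in Y}\|D\Gamma y\|_2\le C\big(\|D\|_2\,w(Y)+\|D\|_F\big).$$

This maximum is a $\|D\|_2$-Lipschitz function of $\Gamma$. So it exceeds its mean by more than $\|D\|_2\sqrt k$ with probability at most $e^{-k/2}$. Outside the three exceptional events, $\|v\|_2\le C\sqrt{n/k}\,\nu(y)$.

(ii) Let $f^i\in\ker G$ equal $1$ at $j_i$ and $0$ on the rest of $N$. Every $v\in\ker G$ equals $\sum_iv_{j_i}f^i$, so

$$\|v\|_2\le\psi(v)\Big(\sum_i\|f^i\|_2^2/i^2\Big)^{1/2}.$$

Given $G_B$, the sum has mean at most $2(1+\|G_B^{-1}\|_F^2)$. By Markov's inequality it remains to show that $\Pr\{\|G_B^{-1}\|_F>t\sqrt m\}\le C/t$ for $t>0$.

Let $h\in R^m$ be an independent Gaussian vector. Given $G_B$, the variable $\|G_B^{-1}h\|_2^2$ has mean $\|G_B^{-1}\|_F^2$ and second moment at most $3\|G_B^{-1}\|_F^4$. By the Paley–Zygmund inequality, $\|G_B^{-1}h\|_2\ge\|G_B^{-1}\|_F/2$ with probability at least $3/16$.

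The norm of a column of $G_B^{-1}$ is the reciprocal of the distance from one row of $G_B$ to the span of the others. By rotation invariance, $\|G_B^{-1}h\|_2$ is thus distributed as $\|h\|_2/|\zeta|$, with $\zeta$ an independent standard normal variable. This ratio exceeds $t\sqrt m/2$ with probability at most $2/t$, which gives the claim. □

The lower bound now follows by using Proposition 2.4 at all dyadic scales.

**Theorem 2.7** (Lower bound on the error, uniform in the matrices). *Let $M$ be of the form (2.1), with $Q$ positive semidefinite, $A$ in general position and $l,m\ge\alpha n$. Let $1\le\kappa\le\alpha n/130$. With probability at least $1-C/\kappa$, the planted problem satisfies*

$$E(g)\ge c\min\{\kappa^{-2}n^{3/2}g,\ \ n^{1/6}g^{1/3}\}\qquad\text{for all } 0<g\le n. \tag{2.7}$$

*The constants $c$ and $C$ depend only on $\alpha$.*

**Proof.** Apply Proposition 2.4 to every power of two $k$ in $[5\kappa,\ \alpha n/13]$. Each is a multiple of $4$, the smallest is less than $10\kappa$, and the largest exceeds $\alpha n/26$. The failure probabilities sum to at most $C/\kappa$. If none of these failures occurs, then with $g_k=2k^3/(\alpha n^2)$ we have

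$$E(g_k)\ge\delta k/\sqrt n\ge c\,n^{1/6}g_k^{1/3}$$

for all these $k$. Consecutive values $g_k$ differ by a factor of $8$, and the largest is at least $cn$. By monotonicity, $E(g)\ge c\,n^{1/6}g^{1/3}$ from the smallest $g_k$ up to $n$.

For $g$ below the smallest $g_k$, Lemma 2.1 gives

$$E(g)\ge\frac g{g_k}E(g_k)\ge\frac{\alpha\delta\,n^{3/2}g}{2k^2}\ge c\,\kappa^{-2}n^{3/2}g.\qquad\square$$

**Corollary 2.8** (Lower bounds on condition constants). *Let $M$ be as in Theorem 2.7 and let $n\ge C_\varepsilon$. With probability at least $1-\varepsilon$, the planted problem has the following property. If $2\le\beta\le\infty$, $0<\theta\le1$ and*

$$\operatorname{err}_\beta(x)\le\tau\,[\operatorname{gap}(x)+\operatorname{gap}(x)^\theta]\qquad\text{for all }x\in S,$$

*then $\tau\ge c_\varepsilon\,n^{2\theta-1+1/\beta}$.*

**Proof.** Take $\kappa=\max\{1,C/\varepsilon\}$ in Theorem 2.7. This gives $E(n^{-2})\ge c_\varepsilon n^{-1/2}$. The assumed bound and Hölder's inequality give $E(n^{-2})\le(2n)^{1/2-1/\beta}\cdot2\tau n^{-2\theta}$. □

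Note that $\operatorname{err}_\beta(x)\le(1+\|M\|_\beta)\|x-\bar x\|_\beta$. So if a bound of this form holds for $\|x-\bar x\|_\beta$ alone with constant $\tau$, the corollary applies to $\tau(1+\|M\|_\beta)$. This product corresponds to the condition number of [14, Theorem 2.11].

The next example shows that neither the randomness of the basis nor the form (2.1) can be omitted.

**Example 2.9.** Let $M$ be of the form (2.1) with $\|M\|_2\le1$, and fix $B=\{l+1,\dots,n\}$. Then $\bar x=0$ and $q=\xi$, so $\operatorname{gap}(x)\ge\|x\|_2\min_j\xi_j$ on $S$. With probability at least $1-\varepsilon$ we get $E(g)\le\sqrt2\,ng/\varepsilon$. For small $g$ this is below (2.7) by a factor of order $\sqrt n$.

For the monotone matrix $M=I$ and any $q$, we have $\operatorname{gap}(x)\ge\|x-\bar x\|_2^2$ on $S$. Hence $E(g)\le\sqrt{2g}$ in every dimension.

The far points of Theorem 2.7 can be moved to points with a small natural residual.

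**Theorem 2.10** (Lower bound for the natural residual). *Under the hypotheses of Theorem 2.7, the following holds with probability at least $1-C/\kappa$. For every $\rho$ with $C\kappa^2n^{-3/2}\le\rho\le n^{1/2}$ there is a $y\in R^n$ with*

$$\|\min\{y,\ My+q\}\|_2\le\rho,\qquad \operatorname{err}_2(y)\ge c\,n^{1/4}\rho^{1/2}.$$

**Proof.** Suppose that (2.7) holds, and let $c_0\le1$ be a positive constant smaller than the one there. Put

$$g=(c_0\rho/2)^{3/2}n^{1/4},\qquad R=c_0n^{1/6}g^{1/3}.$$

If $C\ge2/c_0$, then $\kappa^3n^{-2}\le g\le n$. In this range the minimum in (2.7) is its second term. So some $x\in S$ has $\operatorname{gap}(x)\le g$ and $\operatorname{err}_2(x)\ge R$.

Lemma 2.5 with $\lambda=4g/R^2$ gives a point $y$ with natural residual at most $2g/R=\rho$ and with $\operatorname{err}_2(y)\ge R/2\ge c\,n^{1/4}\rho^{1/2}$. □

For fixed $\kappa$, a linear bound on $\operatorname{err}_2$ by the natural residual therefore needs a constant of order at least $n$. This is so even if the bound is required only for residuals up to $C\kappa^2n^{-3/2}$.

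Theorem 2.7 cannot be improved, because Gaussian linear programs attain it.

**Theorem 2.11** (Matching error bound for Gaussian linear programs). *Let $G=[G',\,G'']$ be a Gaussian $m\times n$ matrix, independent of $B$ and $\xi$, with $G''$ square and $l,m\ge\alpha n$. Put $Q=0$ and $A=-(G'')^{-1}G'$. Then $A$ is almost surely in general position. With probability at least $1-\varepsilon$, the planted problem satisfies*

$$E(g)\le C_\varepsilon\min\{n^{3/2}g,\ n^{1/6}g^{1/3}\}\qquad\text{for all }0<g\le n, \tag{2.8}$$

*and every $x\in S$ satisfies*

$$\frac{\operatorname{err}_2(x)}{\sqrt n}\le C_\varepsilon\left[\frac{\operatorname{gap}(x)}n+\Big(\frac{\operatorname{gap}(x)}n\Big)^{1/3}\right]. \tag{2.9}$$

**Proof.** General position follows from $[A,\,-I]=-(G'')^{-1}G$. It suffices to prove the bounds with failure probability at most a fixed multiple of $\varepsilon$.

Let $x\in S$ have gap at most $g$. Put $v=p(x)-\bar p\in\ker G$ and $v'=d(x)-\bar d\in(\ker G)^\perp$. By (2.2), both $\bar d^Tv$ and $\bar p^Tv'$ are at most $g$. The subspace $(\ker G)^\perp$ is distributed as the kernel of a Gaussian $l\times n$ matrix. So the argument below for $v$ also applies to $v'$, with $B$ and $N$ interchanged.

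The order statistics of $h$ uniform variables are distributed as the ratios $X_i/X_{h+1}$, where the $X_i$ are partial sums of independent exponential variables. By the strong law of large numbers, $X_i/i$ is almost surely bounded away from $0$ and $\infty$. Hence, with probability at least $1-\varepsilon$, the $i$th smallest entries of $\xi_B$ and of $\xi_N$ lie between $c_\varepsilon i/n$ and $C_\varepsilon i/n$ for all $i$. Condition on such $B$ and $\xi$.

List $N$ by increasing $\xi_j$, and let $B_1$ index the $k$ smallest entries of $\xi_B$. Since $v_N\ge0$ and $v_B\ge-\xi_B$,

$$\psi(v)\le C_\varepsilon ng,\qquad \|(-v_{B_1})_+\|_2\le C_\varepsilon k^{3/2}/n.$$

Lemma 2.6(ii) gives $\|v\|_2\le C_\varepsilon n^{3/2}g$. This proves (2.8) if $g\le n^{-2}$, or if $n$ is bounded in terms of $\alpha$ and $\varepsilon$.

For the remaining case choose $k_0\ge11$ with $\sum_{k\ge k_0}7e^{-k/800}\le\varepsilon$, and assume that $m\ge2k_0$. By Lemma 2.6(i), except with probability $\varepsilon$, all such $v$ and $g$ satisfy

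$$\|v\|_2\le C_\varepsilon\big(k/\sqrt n+n^{3/2}g/k^2\big)\qquad\text{for all }k_0\le k\le m/2.$$

For $n^{-2}\le g\le n$, the number $(n^2g)^{1/3}$ lies in $[1,n]$. Some admissible $k$ is within a factor $C_\varepsilon$ of it, and this $k$ gives $\|v\|_2\le C_\varepsilon n^{1/6}g^{1/3}$. This proves (2.8).

For $g>n$, Lemma 2.1 gives $E(g)\le(g/n)E(n)\le C_\varepsilon g/\sqrt n$. Together with (2.8) this proves (2.9). □

As a last application, we determine the cost of dropping the square root for these linear programs.

**Corollary 2.12** (Exact orders of the condition constants). *In the setting of Theorem 2.11, let $n\ge C_\varepsilon$. Let $\tau'$ and $\tau''$ be the least constants such that*

$$\operatorname{err}_2(x)\le\tau'\,[\operatorname{gap}(x)+\operatorname{gap}(x)^{1/2}],\qquad \operatorname{err}_2(x)\le\tau''\operatorname{gap}(x)$$

*for all $x\in S$. With probability at least $1-\varepsilon$,*

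$$c_\varepsilon n^{1/2}\le\tau'\le C_\varepsilon n^{1/2},\qquad c_\varepsilon n^{3/2}\le\tau''\le C_\varepsilon n^{3/2}.$$

**Proof.** For the lower bounds, condition on $A$ and apply Corollary 2.8 with $\beta=2$ and with $\theta=1/2$ and $\theta=1$. The upper bounds follow from (2.8), from $E(g)\le C_\varepsilon g/\sqrt n$ for $g>n$, and from

$$\min\{n^{3/2}g,\ n^{1/6}g^{1/3}\}\le(n^{3/2}g)^{1/4}(n^{1/6}g^{1/3})^{3/4}=(ng)^{1/2}.\qquad\square$$

The finiteness of $\tau''$ is a consequence of Hoffman's theorem [8]. In this model, removing the root from (1.2) multiplies the best constant by a factor of order $n$.

## References

[1] D. Aldous and A.G. Percus, "Scaling and universality in continuous length combinatorial optimization," *Proceedings of the National Academy of Sciences* 100 (2003) 11211–11215.

[2] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636 (2024).

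[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[4] A. Brøndsted and R.T. Rockafellar, "On the subdifferentiability of convex functions," *Proceedings of the American Mathematical Society* 16 (1965) 605–611.

[5] S. Chevet, "Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$," *Séminaire sur la Géométrie des Espaces de Banach* (École Polytechnique, Palaiseau, 1977–78), Exposé 19.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).

[7] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $R^n$," in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317 (Springer, Berlin, 1988) pp. 84–106.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

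[9] N. Halko, P.-G. Martinsson and J.A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review* 53 (2011) 217–288.

[10] S. Hayakawa, T. Lyons and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," arXiv:2101.04250 (2021).

[11] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM Journal on Computing* 44 (2015) 1573–1582.

[12] O.L. Mangasarian, "Error bounds for nondegenerate monotone linear complementarity problems," *Mathematical Programming* 48 (1990) 437–445.

[13] O.L. Mangasarian and J. Ren, "New improved error bounds for the linear complementarity problem," *Mathematical Programming* 66 (1994) 241–255.

[14] O.L. Mangasarian and T.-H. Shiau, "Error bounds for monotone linear complementarity problems," *Mathematical Programming* 36 (1986) 81–89.

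[15] S.M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study* 14 (1981) 206–214.

[16] M.J. Todd, "Probabilistic models for linear programming," *Mathematics of Operations Research* 16 (1991) 671–693.

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).

[18] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete & Computational Geometry* 26 (2001) 205–219.

[19] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728 (2025).
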